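\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ah}{\mathcal{A}_{harm}}
\newcommand{\Nm}{N_{min}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\hat\theta}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Competitive analysis of ranking beyond the round robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

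\begin{document}
\maketitle

\begin{abstract}
We study how to find the top $K$ of $n$ items from independent noisy pairwise comparisons that satisfy strong stochastic transitivity (SST). Chen, Gopi, Mao and Schneider showed that when all pairs are compared equally often, the optimal competitive ratio is $\tilde\Theta(\sqrt n)$. We show that this loss can be removed without any adaptivity. If algorithms may decide in advance how often each pair is compared, then the optimal competitive ratio is $\Theta(\log^2 n)$. The benchmark is the best non-adaptive algorithm that knows the matrix of comparison probabilities and chooses its own schedule. One linear time algorithm attains this ratio for top-$K$, sorting, selection, and every other exact question about the ranking that is invariant under relabeling. The lower bound holds for each nonconstant such question.

We also determine the cost of fair schedules. If no pair is compared more than $L\le n$ times as often as average, the ratio is $\tilde\Theta((n/L)^{1/2})$. If the limit is placed on items instead, and probabilities are bounded away from $0$ and $1$, it is $\tilde\Theta((n/L)^{1/3})$. Finally, for top-$K$ we allow a fixed fraction, less than half, of the information that separates two items to point the wrong way. The ratio of the round robin then becomes at least $n^{1-o(1)}$, while our schedule achieves $O(\log^3 n)$.
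\end{abstract}

\section{Introduction}

Pairwise comparisons are a standard way to collect preferences in crowdsourcing, search evaluation and tournaments. Their outcomes are noisy, and the law of the noise is rarely known. The strong stochastic transitivity (SST) model assumes very little about it: a better item does at least as well as a worse item against every opponent. The model contains the Bradley--Terry--Luce and Thurstone models, and its instances differ greatly in difficulty. One would therefore like a single algorithm that, on every instance, needs about as few comparisons as an algorithm built for that instance.

Chen, Gopi, Mao and Schneider \cite{CGMS} posed this question for the top-$K$ problem in the non-active setting, and their answer was negative. They gave an algorithm that loses a factor of $O(\sqrt n\log n)$, and proved that every algorithm loses $\Omega(\sqrt n/\log n)$ on some instance. Their setting combines two restrictions. The comparisons are \emph{non-adaptive}, which matters whenever feedback is slow or costly. They also form a \emph{round robin}, in which all pairs are compared equally often. The second restriction looks harmless once the first is imposed, since before any outcome is seen there is no reason to favor one pair over another.

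In this paper, we show that the second restriction accounts for the whole polynomial loss. Label the items at random, and compare items $i<j$ a number of times proportional to $1/i$. We call this the \emph{harmonic schedule}. Together with a simple decision rule, it needs at most $O(\log^2 n)$ times as many comparisons as the best non-adaptive algorithm for the instance, on every SST instance. That competitor knows the comparison probabilities and may use any schedule, so it is at least as strong as the one in \cite{CGMS}. We prove that $\log^2 n$ is optimal up to a constant factor. Both statements hold for every nonconstant, label-invariant question that must be answered exactly.

The harmonic schedule is very unbalanced, and we show that this is necessary. Schedules that treat all pairs equally have ratio $\tilde\Theta(n^{1/2})$. Schedules that only treat all items equally have ratio $\tilde\Theta(n^{1/3})$, for probabilities bounded away from $0$ and $1$. We determine both trade-offs up to logarithmic factors. We also show that the harmonic schedule tolerates substantial violations of SST, whereas the round robin does not.

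\subsection{Related Work}

Shah et al.\ \cite{SBGW} studied estimation under SST, and Shah and Wainwright \cite{SW} proved that counting wins is optimal for top-$K$ in a minimax sense. The closest work to ours is \cite{CGMS}. We take from it the competitive framework, the information between adjacent rows as a measure of difficulty, the max rule and the sign vote, and the idea of hiding a sparse perturbation in two adjacent rows. Mao et al.\ \cite{MPW} and Pilliat et al.\ \cite{PCV} obtain rates for permutation estimation under uniform sampling. Pananjady et al.\ \cite{PMMWC} study how a fixed comparison graph affects the Frobenius risk.

Nearly instance optimal algorithms are known in some \emph{adaptive} settings. Chen, Li and Mao \cite{CLM} give one for top-$K$ in the multinomial logit model. Saad, Verzelen and Carpentier \cite{SVC} order two experts, whose mean performances $M_1,M_2$ on $d$ tasks are ordered coordinatewise, with $\tilde O(d/\norm{M_1-M_2}_2^2)$ adaptive queries. They use this as a subroutine for ranking. Our cost per item has the same form, with no feedback and with a distance that remains correct for probabilities near $0$ and $1$.

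Spending effort $1/i$ on the $i$th of a random list of coordinates is a known device. It underlies the precision sampling of Andoni, Krauthgamer and Onak \cite{AKO}. The estimator in Section~\ref{sec:tol} adapts theirs and the priority sampling estimator of Duffield, Lund and Thorup \cite{DLT}. Preplanned designs with several depths of repetition were recently studied for measuring regressions between two models \cite{Reg}. That symmetric designs can be suboptimal for testing was observed by Kiefer \cite{Kie}. Our hardness proofs use sparse mixtures as in Ingster \cite{Ing}, and moment matching as in Lepski, Nemirovski and Spokoiny \cite{LNS}.

\section{Preliminaries and Problem Setup}

There are $n\ge2$ items with labels in $[n]$. The ranking is a uniformly random permutation $\pi$, where $\pi(u)$ is the label of the item of rank $u$. (A fixed ranking reduces to this case by random relabeling.) We use $u,v,k$ for ranks and $i,j$ for labels. A \emph{comparison matrix} is a matrix $\bP\in[0,1]^{n\times n}$ with $\bP_{uv}+\bP_{vu}=1$. Each comparison of $\pi(u)$ with $\pi(v)$ is won by $\pi(u)$ with probability $\bP_{uv}$. All comparisons, including repeated ones, are independent given $\pi$. The matrix is \emph{SST} if $\bP_{uv}\ge\bP_{u'v}$ for all $u<u'$ and all $v$.

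\begin{definition}
A \emph{question} is a nonconstant function $f$ on permutations such that $f(\pi)=f(\pi')$ implies $f(\sigma\pi)=f(\sigma\pi')$ for every relabeling $\sigma$.
\end{definition}

Let $s_u$ be the transposition of $u$ and $u+1$. By the definition, $f(\pi s_u)\ne f(\pi)$ holds either for all $\pi$ or for none. In the first case we call $u$ a \emph{cut} of $f$. The set $J$ of cuts is nonempty. Top-$K$ is the question $f(\pi)=\pi([K])$, with $J=\{K\}$. Sorting has $J=[n-1]$. Other examples are finding the median and dividing the items into tiers of given sizes. We will use the implication
\begin{equation}\label{eq:cuts}
\sigma([k])=\pi([k])\text{ for all }k\in J\quad\Longrightarrow\quad f(\sigma)=f(\pi),
\end{equation}
which holds because $\pi^{-1}\sigma$ is then a product of transpositions $s_u$ with $u\notin J$.

\begin{definition}
A \emph{non-adaptive algorithm} receives $n$, $f$ and an integer budget $N$. It chooses, possibly at random, a \emph{schedule} of nonnegative integers $m_{ij}=m_{ji}$ with $\sum_{i<j}m_{ij}\le N$. It then sees $m_{ij}$ comparisons of each pair $\{i,j\}$, and succeeds if it outputs $f(\pi)$.
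\end{definition}

All algorithms in this paper are non-adaptive. An \emph{instance} is a triple $S=(n,f,\bP)$. Let $\Nm(S,A)$ be the least budget from which on $A$ succeeds on $S$ with probability at least $3/4$, and let $\Nm(S)=\inf_A\Nm(S,A)$. The infimum includes algorithms that have $\bP$ built in. We only consider instances with $\Nm(S)<\infty$. An algorithm is \emph{$\rho$-competitive} on a class of instances if $\Nm(S,A)\le\rho\Nm(S)$ throughout the class. The least such $\rho$ is its \emph{competitive ratio}.

A \emph{round robin algorithm} always takes $m_{ij}=\lfloor N/\binom n2\rfloor$. This is the setting of \cite{CGMS}. An algorithm is \emph{$L$-pair-balanced} if it always has $m_{ij}\le\lceil LN/\binom n2\rceil$ for all pairs. It is \emph{$L$-item-balanced} if it always has $\sum_{i\ne j}m_{ij}\le\lceil 2LN/n\rceil$ for all $j$.

We measure probabilities on the scale $\theta(p)=\arcsin\sqrt p$. For ranks $u,u'$, let
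\[
\Delta_v(u,u')=\theta(\bP_{uv})-\theta(\bP_{u'v}),\qquad D(u,u')=\sum_{v=1}^n\Delta_v(u,u')^2\le 3n .
\]
Write $D_u=D(u,u+1)$ and $d_u=\max_v\Delta_v(u,u+1)^2$. The quantity $D_K$ plays the role of the information $\mathbb I(\bP_K,\bP_{K+1})$ in \cite{CGMS}. Define
\[
\Psi(r)=\sum_{u\in J:\ rd_u<1}e^{-rD_u},\qquad r^*(S)=\inf\{r>0:\Psi(r)\le 1/16\}.
\]
The function $\Psi$ is nonincreasing, and $r^*(S)\ge1/D_u$ for every $u\in J$. For top-$K$ we have $1/D_K\le r^*(S)\le 3/D_K$.

We write $M_{uv}=m_{\pi(u)\pi(v)}$ and $H=1+\ln n$. The letters $c,C$ denote positive absolute constants. Appendix~\ref{app} collects the standard facts we use.

\section{Main Results}

Our main upper bound determines the complexity of every SST instance up to a factor of $O(\log^2n)$, and attains it with one algorithm.

\begin{theorem}\label{thm:ub}
There is a deterministic algorithm $\Ah$ that computes a ranking $\sigma$ in $O(N+n)$ arithmetic operations, without using $f$ or $\bP$, and answers $f(\sigma)$. On every SST instance $S$,
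\[
c\,n^2r^*(S)\le\Nm(S)\le\Nm(S,\Ah)\le C\,n^2r^*(S)\log^2n .
\]
In particular, $\Ah$ is $O(\log^2n)$-competitive on SST instances.
\end{theorem}

Our main lower bound shows that this ratio cannot be improved for any question.

\begin{theorem}\label{thm:lb}
For all large $n$ and every question $f$, every non-adaptive algorithm has competitive ratio at least $c\log^2n$ on the SST instances $(n,f,\bP)$ with entries in $[1/3,2/3]$.
\end{theorem}

The next theorem interpolates between Theorem~\ref{thm:ub} and the results of \cite{CGMS}.

\begin{theorem}\label{thm:bal}
Let $n$ be large, let $f$ be any question, and let $1\le L\le n$.
\begin{enumerate}
\item On SST instances, the best competitive ratio of an $L$-pair-balanced algorithm is $\Omega((n/L)^{1/2})$ and $O((n/L)^{1/2}\log^3n)$.
\item Fix $0<\delta\le1/3$. On SST instances with entries in $[\delta,1-\delta]$, the best competitive ratio of an $L$-item-balanced algorithm is $\Omega((n/L)^{1/3})$ and $O_\delta((n/L)^{1/3}\log^4n)$.
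\end{enumerate}
\end{theorem}

SST asks all opponents to agree on which of two items is better. We can replace this by a weighted majority. Let $D^+(u,u')=\sum_v(\Delta_v(u,u'))_+^2$, so that $D(u,u')=D^+(u,u')+D^+(u',u)$. Call a top-$K$ instance, with an arbitrary comparison matrix, \emph{$\eta$-approximate} if
\[
D^+(u',u)\le\eta\,D^+(u,u')\qquad\text{for all }u\le K<u'.
\]
SST instances are $0$-approximate.

\begin{theorem}\label{thm:tol}
Fix $0<\eta<1$, and consider $\eta$-approximate top-$K$ instances for any $1\le K<n$.
\begin{enumerate}
\item A polynomial time algorithm that knows $\eta$ and uses the harmonic schedule has competitive ratio $O((1-\eta)^{-4}\log^3n)$.
\item For every $\alpha>0$ and all $n\ge n_0(\alpha,\eta)$, every round robin algorithm has competitive ratio at least $n^{1-\alpha}$.
\end{enumerate}
\end{theorem}

In the lower bounds of Theorems~\ref{thm:lb}--\ref{thm:tol}, the competitor that knows $\bP$ is itself a round robin algorithm. These bounds therefore also hold against the benchmark of \cite{CGMS}. That benchmark can be far from optimal.

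\begin{proposition}\label{prop:rr}
For all large $n$ there is an SST top-$1$ instance $S$ on which every round robin algorithm $A$, even one that knows $\bP$, has $\Nm(S,A)\ge c\,(\sqrt n/\log^2n)\,\Nm(S,\Ah)$.
\end{proposition}

\subsection{Main Techniques and Overview}

Suppose that rows $K$ and $K+1$ differ by $\eps$ in $s$ columns, with entries near $1/2$. An algorithm that can locate these columns needs about $1/(s\eps^2)$ comparisons per pair. An algorithm that cannot locate them can pick $n/s$ random opponents, one of which is likely to be informative, and compare every item with each of them about $(\log n)/\eps^2$ times. This costs only a factor $\log n$ more. The harmonic schedule does this for all $s$ at once, which costs a second factor $\log n$.

In Section~\ref{sec:inst} we bound $\Nm(S)$ from below for arbitrary schedules. Considering one cut at a time would lose a third logarithm for questions such as sorting. We therefore treat many cuts together, using the fact that a comparison involves only two items. In Section~\ref{sec:alg} we analyze $\Ah$. Under SST, an opponent that separates ranks $k$ and $k+1$ separates all of the top $k$ items from all the others, so one good opponent per cut is enough. Sections~\ref{sec:bal} and~\ref{sec:tol} give the algorithms for Theorems~\ref{thm:bal} and~\ref{thm:tol}.

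In Section~\ref{sec:hard} we prove the hardness results. A competitive schedule must give two random items many common opponents that both of them meet often (Lemma~\ref{lem:tail}). Integrating this requirement over all scales shows that both logarithms are needed. Applying it at a single scale gives the exponents $1/2$ and $1/3$.

\section{Lower bounds on the sample complexity of ranking}\label{sec:inst}

Fix an algorithm that succeeds on $S$ with probability at least $3/4$ at budget $N$, and let $r=N/\binom n2$. The schedule is independent of $\pi$, so $\E M_{uv}\le r$ for all $u\ne v$. Once the coins of the algorithm are fixed, let $\mu_\sigma$ be the law of the outcomes when the ranking is $\sigma$.

\begin{lemma}\label{lem:pair}
Let $\bP$ be any comparison matrix. If exchanging ranks $u$ and $u'$ changes the value of $f$, then $rD(u,u')\ge1/8$.
\end{lemma}

\begin{proof}
Write $\Delta_v=\Delta_v(u,u')$, and let $\pi'$ be $\pi$ with ranks $u,u'$ exchanged. We compare $\mu_\pi$ with $\mu_{\pi'}$. For $v\notin\{u,u'\}$, a comparison of $\pi(v)$ with $\pi(u)$ or $\pi(u')$ has Bhattacharyya coefficient $\cos\Delta_v$. Since $\theta(p)+\theta(1-p)=2\theta(1/2)$, we have $\Delta_u=\Delta_{u'}$, and a comparison of $\pi(u)$ with $\pi(u')$ has coefficient $\cos2\Delta_u$. All other comparisons are unaffected. By Facts~\ref{f:div} and~\ref{f:ber} and the bound $1-\cos^2x\le x^2$,
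\[
\TV(\mu_\pi,\mu_{\pi'})^2\le\sum_{v\notin\{u,u'\}}(M_{uv}+M_{u'v})\Delta_v^2+4M_{uu'}\Delta_u^2 .
\]
The right side has expectation at most $2rD(u,u')$. Conditioning on the coins and on the unordered pair $\{\pi,\pi'\}$, and using Jensen's inequality, we get $3/4\le\frac12+\frac12\sqrt{2rD(u,u')}$.
\end{proof}

To treat many cuts together, let $I\subseteq J$ contain no two consecutive integers. Let $\Gamma$ be the group generated by the disjoint transpositions $s_u$, $u\in I$.

\begin{lemma}\label{lem:many}
Fix the coins and a coset $\pi_0\Gamma$. Let $I'\subseteq I$ be nonempty. Suppose that $1-\TV(\mu_\sigma,\mu_{\sigma s_u})\ge a_u>0$ for all $u\in I'$ and $\sigma\in\pi_0\Gamma$, and let $a=\sum_{u\in I'}a_u$. Given $\pi\in\pi_0\Gamma$, the algorithm succeeds with probability at most $1/2+1/\sqrt{2a}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be uniform on the coset and let $y\sim\mu_\sigma$. Define
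\[
q_u(\sigma,y)=\frac{a_u}{1-\TV(\mu_\sigma,\mu_{\sigma s_u})}\min\Big\{1,\frac{\mu_{\sigma s_u}(y)}{\mu_\sigma(y)}\Big\},\qquad q=\sum_{u\in I'}q_u .
\]
Then $0\le q_u\le1$ and $\E[q_u\mid\sigma]=a_u$. Let $\phi(\sigma,y)$ be the indicator of success. The product $q_u(\sigma,y)\mu_\sigma(y)$ is unchanged when $\sigma$ is replaced by $\sigma s_u$. Since $u$ is a cut, $\phi(\sigma,y)+\phi(\sigma s_u,y)\le1$. Hence $\E[q_u\phi]\le a_u/2$, and so $\E[q\phi]\le a/2$.

For fixed $\sigma$, the variable $q_u$ depends only on comparisons that involve $\sigma(u)$ or $\sigma(u+1)$. Each comparison therefore affects at most two of the $q_u$. Reveal the independent outcomes one at a time. Each increment of the Doob martingale of $q$ is the sum of the corresponding increments of at most two of the $q_u$. It follows that
\[
\var(q\mid\sigma)\le2\sum_{u\in I'}\var(q_u\mid\sigma)\le2a .
\]
Since $\E[q\mid\sigma]=a$, we conclude that
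\[
a\,\E\phi=\E[q\phi]+\E[(a-q)\phi]\le\frac a2+\frac12\E|q-a|\le\frac a2+\frac{\sqrt{2a}}2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:inst}
Every SST instance satisfies $\Nm(S)\ge\binom n2r^*(S)/328$.
\end{theorem}

\begin{proof}
We show that $\Psi(328r)\le1/16$. Let $J'=\{u\in J:128rd_u<1\}$, and let $I$ be either the odd or the even elements of $J'$. Suppose that $I$ is nonempty. Call $u\in I$ \emph{good} if
\[
\BC(\mu_\sigma,\mu_{\sigma s_u})\ge e^{-128rD_u}\qquad\text{for all }\sigma\in\pi\Gamma .
\]
This depends only on the coins and the coset. We claim that each $u\in I$ is good with probability at least $15/16$.

Write $\Delta_v=\Delta_v(u,u+1)$. By SST, $\bP_{uv}$ and $\bP_{u+1,v}$ are both at most $1/2$ if $v\le u$, and both at least $1/2$ otherwise. Thus $0\le\Delta_v\le\theta(1/2)<1$, and $\cos\Delta_v\ge e^{-\Delta_v^2}$. The angle $2\Delta_u$ of the direct comparison may exceed $1$. If it does, then $d_u>1/4$, so $r<1/32$, and $M_{u,u+1}=0$ except with probability $1/32$.

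Let $\bar v$ be the image of $v$ under $\prod_{k\in I}s_k$. Under any $\sigma\in\pi\Gamma$, the item $\pi(v)$ has rank $v$ or $\bar v$. So, except with probability $1/32$, all $\sigma\in\pi\Gamma$ satisfy
\[
-\ln\BC(\mu_\sigma,\mu_{\sigma s_u})\le\sum_{v\notin\{u,u+1\}}(M_{uv}+M_{u+1,v})(\Delta_v^2+\Delta_{\bar v}^2)+4M_{u,u+1}\Delta_u^2 .
\]
The right side has mean at most $4rD_u$, so it exceeds $128rD_u$ with probability at most $1/32$. This proves the claim.

By Fact~\ref{f:div}, the good cuts satisfy the hypothesis of Lemma~\ref{lem:many} with $a_u=\frac12e^{-256rD_u}$. Let $a_I=\sum_{u\in I}a_u$. By Markov's inequality, the good cuts carry at least half of this sum except with probability $1/8$. Lemma~\ref{lem:many} now gives $3/4\le1/8+1/2+1/\sqrt{a_I}$, so $a_I\le64$. Adding the odd and even cases gives $\sum_{u\in J'}e^{-256rD_u}\le256$. Lemma~\ref{lem:pair} gives $e^{-72rD_u}\le e^{-9}$ for all $u\in J$. Hence $\Psi(328r)\le256e^{-9}<1/16$.
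\end{proof}

\section{An $O(\log^2n)$-competitive algorithm}\label{sec:alg}

\subsection{Witnesses}

All our schedules are built from a number $W>0$ and numbers $t_{ij}>0$ for $i,j\in[n]$. Put $w_{ij}=\lfloor W/t_{ij}\rfloor$, and compare each pair $\{i,j\}$ exactly $\max(w_{ij},w_{ji})$ times. Let $\hth_{ij}=\theta(\hat p)$, where $\hat p$ is the fraction of the first $w_{ij}$ of these comparisons that $i$ wins. If $i=j$ or $w_{ij}=0$, let $\hth_{ij}=\theta(1/2)$. Define
\[
\beta_{ij}=4\sqrt{\frac{t_{ij}\ln n}W},\qquad x_v(u,u')=\frac{W\Delta_v(u,u')^2}{300\ln n}.
\]
We say that $j$ is a \emph{witness for $i$ over $i'$} if $\hth_{ij}-\hth_{i'j}>\beta_{ij}+\beta_{i'j}$. Let $\cE$ be the event that $|\hth_{\pi(u)\pi(v)}-\theta(\bP_{uv})|\le\beta_{\pi(u)\pi(v)}$ for all $u,v$.

\begin{lemma}\label{lem:wit}
For any comparison matrix, $\Pr[\cE]\ge1-2n^{-6}$. If $\bP$ is SST and $\cE$ holds, then:
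\begin{enumerate}
\item If there is a witness for $i$ over $i'$, then $i$ is ranked above $i'$.
\item Let $i=\pi(u)$, $i'=\pi(u')$ and $j=\pi(v)$, with $u<u'$. If $\max(t_{ij},t_{i'j})\le x_v(u,u')$, then $j$ is a witness for $i$ over $i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Diagonal entries are exact. If $w_{ij}=0$, then $\beta_{ij}>1$ and the bound holds trivially. Otherwise $w_{ij}\ge W/(2t_{ij})$, so $w_{ij}\beta_{ij}^2\ge8\ln n$. By Fact~\ref{f:ber}, the bound then fails with probability at most $2n^{-8}$. A union bound gives the first statement.

On $\cE$, a witness $j$ for $i$ over $i'$ loses to $i$ with strictly larger probability than to $i'$. By SST, this gives (1). In (2), both $\beta_{ij}$ and $\beta_{i'j}$ are less than $\Delta_v(u,u')/4$. Therefore $\hth_{ij}-\hth_{i'j}>\Delta_v(u,u')/2>\beta_{ij}+\beta_{i'j}$.
\end{proof}

\begin{lemma}\label{lem:hit}
For any $x_1,\dots,x_n\ge0$, we have $\Pr[\pi(v)>x_v\text{ for all }v]\le\exp(1-\frac1n\sum_vx_v)$.
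\end{lemma}

\begin{proof}
We may assume that $n>x_1\ge\dots\ge x_n$. Reveal $\pi(1),\pi(2),\dots$ in order. If the first $v-1$ constraints hold, then the labels $1,\dots,\lfloor x_v\rfloor$ are all unused. The next constraint then fails with probability at least $\lfloor x_v\rfloor/n$. So all constraints hold with probability at most $\prod_v(1-\lfloor x_v\rfloor/n)\le\exp(-\frac1n\sum_v(x_v-1))$.
\end{proof}

\subsection{The harmonic algorithm}

The harmonic schedule takes $t_{ij}=j$ and $W=N/(nH)$. It makes at most $n\sum_jW/j\le N$ comparisons. Say that $j$ \emph{certifies} a nonempty proper subset $T\subset[n]$ if $j$ is a witness for every member of $T$ over every nonmember. The sets certified by $j$ correspond to the gaps larger than $8\sqrt{j\ln n/W}$ in the sorted list of the values $\hth_{1j},\dots,\hth_{nj}$.

\begin{algorithm}[ht]
\caption{The harmonic algorithm $\Ah$}
\begin{algorithmic}[1]
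\STATE Let $W=N/(nH)$. Compare each pair $i<j$ exactly $\lfloor W/i\rfloor$ times.
\STATE For each $j\le\min(n,W)$, sort $\hth_{1j},\dots,\hth_{nj}$ and find the sets that $j$ certifies.
\STATE For each $i$, let $b(i)$ be the least size of a certified set containing $i$, or $n$ if there is none.
\STATE Let $\sigma$ list the items in nondecreasing order of $b(i)$. Answer $f(\sigma)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Steps 2 and 3 take $O(n\log n)$ operations for each of at most $W$ columns, and step 4 is a bucket sort. The total is $O(N+n)$.

Let $r=W/(300n\ln n)$, and suppose that $\cE$ holds. By Lemma~\ref{lem:wit}, every certified set has the form $\pi([k])$. Hence $\sigma([k])=\pi([k])$ whenever $\pi([k])$ is certified.

Fix $k\in J$ and write $x_v=x_v(k,k+1)$. By SST, $x_v(u,u')\ge x_v$ for all $u\le k<u'$. So if $\pi(v)\le x_v$ for some $v$, then $\pi(v)$ certifies $\pi([k])$. If $rd_k\ge1$, then some $x_v$ is at least $n$, and such a $v$ always exists. Otherwise, since $\sum_vx_v=nrD_k$, Lemma~\ref{lem:hit} shows that such a $v$ exists except with probability $e^{1-rD_k}$. By \eqref{eq:cuts} and a union bound,
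\[
\Pr[\Ah\text{ fails}]\le2n^{-6}+e\,\Psi(r).
\]
This is at most $1/32+e/16<1/4$ whenever $r>r^*(S)$, that is, whenever $N>300\,n^2H(\ln n)\,r^*(S)$. Rounding the budget up changes only the constant, because $r^*(S)\ge1/(3n)$. The lower bound on $\Nm(S)$ is Theorem~\ref{thm:inst}.
\end{proof}

The algorithm can also tell when it has seen enough data. At every budget, with probability at least $1-2n^{-6}$, all the sets that it certifies are correct.

\section{Ranking with balanced schedules}\label{sec:bal}

We now prove the upper bounds in Theorem~\ref{thm:bal}. Both algorithms choose a winner for every pair of items. They follow a witness if there is one, and otherwise use a fallback rule. They then sort the items by the number of pairs won.

Call ranks $u<u'$ \emph{separated} if $u\le k<u'$ for some $k\in J$. Suppose that all separated pairs are decided correctly. Then, for each $k\in J$, the top $k$ items win at least $n-k$ pairs and all other items win fewer. By \eqref{eq:cuts}, the answer is correct. It is therefore enough to show, for each separated pair, that the probability that $\cE$ holds and the pair is decided wrongly is $O(n^{-4})$.

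Fix a separated pair, and write $i=\pi(u)$, $i'=\pi(u')$, $\Delta_v=\Delta_v(u,u')$ and $x_v=x_v(u,u')$. Let $D=\min_{k\in J}D_k$. By SST, $D(u,u')\ge D$. By Lemma~\ref{lem:pair}, $\Nm(S)\ge\binom n2/(8D)$. For a parameter $\Lambda\ge5\ln n$ chosen below, we assume that the budget is large enough that
\begin{equation}\label{eq:W}
W\ge900\,n\Lambda\ln n/D,\qquad\text{which gives }W\ge1\text{ and }\sum_vx_v\ge3n\Lambda .
\end{equation}
(When $W<1$, the algorithms make no comparisons.)

Both schedules satisfy $t_{ij}\le\max(j,g)$ for an integer $g\in[n]$. Suppose that the columns with $x_v\ge g$ contribute at least $n\Lambda$ to $\sum_vx_v$. By Lemma~\ref{lem:hit}, except with probability $e^{1-\Lambda}$, one of them has $\pi(v)\le x_v$. On $\cE$, it is a witness. So we may assume from now on that
\begin{equation}\label{eq:small}
\sum_{v:\,x_v<g}x_v\ge2n\Lambda .
\end{equation}

\subsection{Pair-balanced schedules}

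Take $W=N/(nH)$, $g=\min(\lceil n/L\rceil,\lfloor W\rfloor)$ and $t_{ij}=\max(j,g)$. This schedule costs no more than the harmonic one. No pair is compared more than $w=\lfloor W/g\rfloor\le\max(1,LW/n)$ times, so it is $L$-pair-balanced. The fallback rule is a sign vote, as in \cite{CGMS}: it prefers $i$ if $Z=\sum_{j\le g}\sgn(\hth_{ij}-\hth_{i'j})$ is positive.

Imagine that the outcomes are drawn in advance for each pair of ranks, independently of $\pi$. For $v\notin\{u,u'\}$, let $X_v$ and $X_v'$ be the numbers of wins of ranks $u$ and $u'$ in their first $w$ comparisons with rank $v$. Let $Y_v=\sgn(X_v-X_v')$, and set $Y_u=Y_{u'}=1$. Then $Z$ is within $4$ of $Z'=\sum_{v:\pi(v)\le g}Y_v$.

Since $\bP_{uv}\ge\bP_{u'v}$, a value $(a,b)$ of $(X_v,X_v')$ with $a>b$ is at least as likely as $(b,a)$. So $\E Y_v$ equals the total variation distance between the laws of $(X_v,X_v')$ and $(X_v',X_v)$. By Facts~\ref{f:div} and~\ref{f:ber}, and because $w\ge W/(2g)$,
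\[
\E Y_v\ge1-\cos^{2w}\Delta_v\ge1-e^{-w\Delta_v^2}\ge\tfrac12\min(1,x_v/g).
\]
The final bound also holds for $v\in\{u,u'\}$. By \eqref{eq:small}, $\E Z'=\frac gn\sum_v\E Y_v\ge\Lambda$.

Apply Hoeffding's inequality first to the random set $\{v:\pi(v)\le g\}$ and then to the independent $Y_v$. This gives $Z'\ge\Lambda-6\sqrt{g\ln n}$ except with probability $2n^{-4}$. Thus $\Lambda=C\sqrt g\ln n$ suffices. Condition \eqref{eq:W} then holds from a budget of $O(n^2(n/L)^{1/2}\log^3n/D)$ on. This proves the upper bound in Theorem~\ref{thm:bal}(1).

\subsection{Item-balanced schedules in the well-behaved regime}

Assume that all entries of $\bP$ lie in $[\delta,1-\delta]$. Take $W=N/(16nH^2)$ and $g=\lceil n/L\rceil$. Draw independent uniform $U_{ij}\in[n]$, and let
\[
t_{ij}=\max(j,g)\,U_{ij}/n .
\]
For the fallback rule, add $\lceil W\rceil$ counting rounds. Each round draws an independent uniform shift $a\in\mathbb Z_n$ and compares each item $i$ with $i+a\bmod n$. Item $i$ scores a point if it wins this comparison; a fair coin is used when $a=0$. The fallback rule prefers the item with more points.

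We first check the loads. We have $w_{ij}\le LW$ and $\E w_{ij}\le WH/\max(j,g)$. So $\sum_{j\ne i}(w_{ij}+w_{ji})$ has mean at most $2LWH^2$, and $\sum_{i\ne j}w_{ij}$ has mean at most $nWH^2$. By Fact~\ref{f:bern}, except with probability $O(n^{-6})$, the first sum is at most $12LWH^2$ for every $i$, and the second is at most $12nWH^2$. The counting rounds add at most $4W$ comparisons per item and $2nW$ in total. The schedule then respects the budget and is $L$-item-balanced. In the exceptional case, the algorithm makes no comparisons and gives up.

Let $\Lambda=C_\delta\,g^{1/3}\ln n$ for a large constant $C_\delta$. By \eqref{eq:small}, one of two cases holds.

\medskip\noindent\textbf{Case 1}: the columns with $g^{2/3}\le x_v<g$ have $\sum x_v\ge n\Lambda$.
On $\cE$, such a column is a witness if $j=\pi(v)\le g$ and $U_{ij},U_{i'j}\le nx_v/g$. Given $\pi$, the conditions on $U$ are independent across columns, and hold with probability $p_v=(\lfloor nx_v/g\rfloor/n)^2\ge x_v^2/(4g^2)$. Put $p_v=0$ for the other columns. By Maclaurin's inequality, the probability that no column meets these conditions is
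\[
\E\prod_{v:\pi(v)\le g}(1-p_v)\le\Big(1-\frac1n\sum_vp_v\Big)^g\le\exp\Big(-\frac{\Lambda}{4g^{1/3}}\Big)\le n^{-4}.
\]

\noindent\textbf{Case 2}: the columns with $x_v<g^{2/3}$ have $\sum x_v\ge n\Lambda$.
Then $\sum_v\sqrt{x_v}\ge n\Lambda/g^{1/3}$. On $[\delta,1-\delta]$ we have $\theta'\le1/\sqrt\delta$, so $\bP_{uv}-\bP_{u'v}\ge\sqrt\delta\,\Delta_v$. In each counting round, the expected lead of $i$ over $i'$ is therefore
\[
\lambda=\frac1n\sum_v(\bP_{uv}-\bP_{u'v})\ge\sqrt{\frac{300\,\delta\ln n}W}\cdot\frac\Lambda{g^{1/3}} .
\]
By Hoeffding's inequality, the fallback rule errs with probability at most $e^{-W\lambda^2/2}\le n^{-4}$.

\medskip
Condition \eqref{eq:W} holds from a budget of $O_\delta(n^2(n/L)^{1/3}\log^4n/D)$ on. This proves the upper bound in Theorem~\ref{thm:bal}(2).

\section{Top-$K$ beyond strong stochastic transitivity}\label{sec:tol}

Without SST, a single witness can be misleading. We instead use the harmonic schedule to estimate $D^+$ in both directions.

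\begin{proof}[Proof of Theorem~\ref{thm:tol}(1)]
Let $\xi=(1-\eta)/10$ and $\kappa^2=\xi^2W/(64\ln n)$, with $\kappa>0$. Define
\[
G(x,j)=\max(1,x/n)\,\one[x\ge j],\qquad F(i,i')=\sum_{j=1}^nG\big(\kappa^2(\hth_{ij}-\hth_{i'j})_+^2,\ j\big).
\]
The algorithm lets $i$ win against $i'$ if $F(i,i')>F(i',i)$, and outputs the $K$ items with the most wins. As before, it suffices to decide correctly each pair $i=\pi(u)$, $i'=\pi(u')$ with $u\le K<u'$.

For $j=\pi(v)$, let $y_v=\kappa\Delta_v(u,u')$ and $\hat y_v=\kappa(\hth_{ij}-\hth_{i'j})$. On $\cE$ we have $|\hat y_v-y_v|\le\xi\sqrt j$. So if either of $y_v,\hat y_v$ is at least $\sqrt j$, the other is at least $1-\xi$ times as large. Since $G$ is nondecreasing in $x$,
\begin{equation}\label{eq:sand}
G\big((1-\xi)^2(y_v)_+^2,\,j\big)\le G\big((\hat y_v)_+^2,\,j\big)\le G\big((1-\xi)^{-2}(y_v)_+^2,\,j\big).
\end{equation}
The same holds with $i$ and $i'$ exchanged.

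For any fixed numbers $x_v\ge0$,
\[
\sum_vG(x_v,\pi(v))=\sum_{v:\,x_v\ge n}\frac{x_v}n+\sum_{v:\,x_v<n}\one[\pi(v)\le x_v].
\]
The mean of this expression lies between $\frac1n\sum_vx_v-1$ and $\frac1n\sum_vx_v$, and Fact~\ref{f:bern} applies to the second sum. Let $X=\kappa^2D^+(u,u')/n$, and suppose that $\xi^2X\ge24\ln n$. Apply Fact~\ref{f:bern}, with deviation $\xi X$, to the lower bound in \eqref{eq:sand} for $(i,i')$ and to the upper bound for $(i',i)$. Both sums have mean at most $X$. So, outside an event of probability $2e^{-\xi^2X/3}\le2n^{-8}$, the event $\cE$ implies
\begin{align*}
F(i,i')&\ge(1-\xi)^2X-1-\xi X\ge(1-4\xi)X,\\
F(i',i)&\le\eta(1-\xi)^{-2}X+\xi X\le(\eta+4\xi)X=(1-6\xi)X .
\end{align*}

Let $D=\min_{u\le K<u'}D(u,u')$. Every relevant pair has $D^+(u,u')\ge D/2$. Hence the condition on $X$ holds for all of them from a budget of $O(n^2\log^3n/(\xi^4D))$ on. The algorithm then fails with probability at most $3n^{-6}<1/4$. Finally, $\Nm(S)\ge\binom n2/(8D)$ by Lemma~\ref{lem:pair}.
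\end{proof}

\section{Hardness of ranking}\label{sec:hard}

Throughout this section $n$ is large.

\subsection{A hard family of instances}

Fix a question $f$ and a cut $k\in J$, and let $V=[n]\setminus\{k,k+1\}$. Let $a_u=u$ for $u\le k$ and $a_u=u-1$ for $u>k$, and put
\[
Q_{uv}=\frac12+\frac{a_v-a_u}{8n}.
\]
Rows $k$ and $k+1$ of $Q$ are equal. Let $0<\eps\le n^{-3}$, $z\in[-1,1]^V$ and $b\in[-\frac1{64n},\frac1{64n}]^V$. Define $\bP$ by
\[
\bP_{kv}=Q_{kv}+b_v+\eps z_v,\qquad\bP_{k+1,v}=Q_{kv}+b_v-\eps z_v\qquad(v\in V).
\]
The transposed entries are determined by these, and all other entries agree with $Q$. Call the resulting instance $S(b,z)$.

Each entry of $\bP$ is within $1/(32n)$ of the entry of $Q$, and so lies in $[1/3,2/3]$. If $u<u'$ and $(u,u')\ne(k,k+1)$, then $\bP_{uv}-\bP_{u'v}\ge1/(16n)$ for all $v$. In particular, $\bP$ is SST whenever $z\ge0$.

\begin{lemma}\label{lem:easy}
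If $z\ne0$, then a round robin algorithm shows that $\Nm(S(b,z))\le n^2/(\eps^2\norm z_2^2)$.
\end{lemma}

\begin{proof}
Use $r=\lceil1/(\eps^2\norm z_2^2)\rceil\ge n^5$ comparisons per pair. Apart from ranks $k$ and $k+1$, the expected numbers of wins of any two ranks differ by at least $r/16$. By Hoeffding's inequality, sorting by wins identifies $\pi(v)$ for all $v\in V$, except with probability $2ne^{-r/(512n)}=o(1)$.

Score each of the two remaining items by its wins against the items $\pi(v)$, weighted by $z_v$, and place the higher score first. When the true $\pi$ is used, the score of $\pi(k)$ minus that of $\pi(k+1)$ has mean $2r\eps\norm z_2^2$ and variance at most $r\norm z_2^2/2$. By Chebyshev's inequality, it is positive except with probability $1/8$. So we recover all of $\pi$ with probability at least $7/8-o(1)$.
\end{proof}

\subsection{Proof of hardness}

Let $A$ be $\rho$-competitive on the SST instances $(n,f,\bP)$ with entries in $[1/3,2/3]$. Necessarily $\rho\ge1$. Put $N_0=n^8$, and run $A$ with budget $N=\lceil\rho N_0\rceil\le2\rho N_0$. Define
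\[
\ell_v=\min(M_{kv},M_{k+1,v}),\qquad h(\tau)=\E\,|\{v\in V:\ell_v>\tau\}| .
\]
The function $h$ does not depend on $\bP$. A random item takes part in at most $2N/n$ comparisons on average, so
\begin{equation}\label{eq:int}
\int_0^\infty h(\tau)\,d\tau=\E\sum_{v\in V}\ell_v\le\frac{4\rho N_0}n .
\end{equation}

\begin{lemma}\label{lem:tail}
For all $\gamma\in[n^{-3/4},1]$ and $\tau\ge0$,
\[
\gamma h(\tau)+9\sqrt{\gamma\rho}\,\exp\Big(\frac{18n\tau}{\gamma N_0}\Big)\ge\frac15 .
\]
\end{lemma}

\begin{proof}
Let $\eps^2=2n/(\gamma N_0)\le n^{-6}$. Draw each $z_v\in\{0,1\}$ with mean $\gamma$, and each $b_v$ uniformly from its interval, all independently. With probability $1-o(1)$, uniformly in $\gamma$, we have $\norm z_2^2\ge\gamma n/2$. In that case $\Nm(S(b,z))\le N_0$ by Lemma~\ref{lem:easy}. So $A$ succeeds on the random instance with probability at least $3/4-o(1)$.

We now bound this probability from above. Condition on the coins and on $\pi(v)$ for all $v\in V$. Two equally likely rankings remain, and they have different answers. For each $v\in V$, call one of the two remaining items \emph{minor} if it meets $\pi(v)$ less often than the other, breaking ties by label. Call the other one \emph{major}. For a sign $\zeta_v$ determined by the ranking, the major item beats $\pi(v)$ with probability $p_v=Q_{kv}+b_v+\zeta_v\eps z_v$. The minor item does so with probability $p_v-2\zeta_v\eps z_v$.

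Given $z_v$, the law of $p_v-Q_{kv}$ is within total variation distance $32n\eps$ of the uniform law of $b_v$. At a cost of $32n^2\eps=o(1)$ in success probability, we may therefore assume that the $p_v-Q_{kv}$ are independent and uniform, and independent of $z$ and of the ranking. Condition on the $p_v$ as well.

The laws $\mu_+,\mu_-$ of the outcomes under the two rankings now differ only in the $\ell_v$ comparisons of the minor item with $\pi(v)$, for $v\in V$. These blocks are independent. Let $\mu_0$ be the law obtained by setting $z=0$. A block with $\ell_v>\tau$ contributes at most $\Pr[z_v=1]=\gamma$ to $\TV(\mu_\pm,\mu_0)$. For a block with $\ell_v\le\tau$, the $\chi^2$-divergence from $\mu_0$ is
\[
\gamma^2\Big[\Big(1+\frac{4\eps^2}{p_v(1-p_v)}\Big)^{\ell_v}-1\Big]\le\gamma^2\big(e^{18\eps^2\ell_v}-1\big)\le18\gamma^2\eps^2\ell_v\,e^{18\eps^2\tau}.
\]
This also bounds the KL divergence, which is additive over blocks. By Pinsker's inequality, Jensen's inequality and \eqref{eq:int},
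\[
\E\,\TV(\mu_\pm,\mu_0)\le\gamma h(\tau)+\sqrt{9\gamma^2\eps^2e^{18\eps^2\tau}\cdot\frac{4\rho N_0}n}=\gamma h(\tau)+\sqrt{72\gamma\rho}\;e^{9\eps^2\tau}.
\]
The success probability exceeds $1/2$ by at most this amount plus $o(1)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume that $\rho\le\ln^2n$. For $\gamma\in[n^{-3/4},n^{-1/2}]$, take $\tau=\gamma N_0\ln n/(144n)$. The second term in Lemma~\ref{lem:tail} is then at most $9n^{-1/8}\ln n=o(1)$. Hence
\[
h(\tau)\ge\frac1{6\gamma}=\frac{N_0\ln n}{864\,n\tau}.
\]
As $\gamma$ varies, $\tau$ covers an interval whose endpoints have ratio $n^{1/4}$. Integrating over this interval and using \eqref{eq:int} gives $4\rho\ge(\ln^2n)/3456$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:bal}]
We may assume that $\rho\le\sqrt n$. Take $\gamma=10^{-5}/\rho$ and $\tau=\gamma N_0/(18n)=\Theta(N_0/(\rho n))$. The second term in Lemma~\ref{lem:tail} is $9e\cdot10^{-5/2}<1/10$. So $h(\tau)\ge1/(10\gamma)\ge\rho$.

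Suppose that $A$ is $L$-pair-balanced. Since $h(\tau)>0$, we have $\tau<\lceil LN/\binom n2\rceil=O(L\rho N_0/n^2)$. This gives $\rho^2=\Omega(n/L)$.

Suppose instead that $A$ is $L$-item-balanced, and let $m_j=\sum_{i\ne j}m_{ij}$. At most $m_j/\tau$ items meet $j$ more than $\tau$ times. Given the schedule, both $\pi(k)$ and $\pi(k+1)$ are among them with probability at most $(m_j/(n\tau))^2$. Therefore
\[
\rho\le h(\tau)\le\frac{\E\sum_jm_j^2}{(n\tau)^2}\le\frac{\lceil2LN/n\rceil\cdot2N}{(n\tau)^2}=O\Big(\frac{L\rho^4}n\Big).
\]
This gives $\rho^3=\Omega(n/L)$.
\end{proof}

\subsection{Hardness for the round robin}

\begin{lemma}\label{lem:mom}
For every $\eta>0$ and integer $s\ge1$, there is a finitely supported random variable $z\in[-1,1]$ such that $\Pr[z=0]=1/2$, the moments $\E z,\E z^3,\dots,\E z^{2s-1}$ vanish, and $\E(-z)_+^2\le\frac\eta2\,\E z_+^2$.
\end{lemma}

\begin{proof}
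For large $R$ and $0\le i\le s$, let $t_i=R^i$ and $c_i=1/\big(t_i\prod_{j\ne i}(t_i^2-t_j^2)\big)$. For $0\le m<s$, the sum $\sum_ic_it_i^{2m+1}$ is a divided difference of order $s$ of the polynomial $x^m$. It therefore vanishes. As $R\to\infty$,
\[
|c_i|\,t_i^2=(1+o(1))\,R^{2i-i^2-s(s+1)},
\]
and the exponent has its unique maximum at $i=1$. Negate all the $c_i$ if necessary, so that $c_1>0$. Place mass $1/2$ at $0$. Spread the remaining mass over the points $\sgn(c_i)\,t_i/t_s$ in proportion to $|c_i|$. For large enough $R$, this distribution has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tol}(2)]
Choose $s\ge1$ with $1/(2s+1)<\alpha$. Take $k=K$, $b=0$ and $\eps=n^{-3}$, and draw the $z_v$ independently from the distribution in Lemma~\ref{lem:mom}. On $[1/3,2/3]$ we have $1\le(\theta')^2\le9/8$. By the law of large numbers, with probability $1-o(1)$ the instance $S(0,z)$ is $\eta$-approximate and $\norm z_2^2=\Omega_{\eta,s}(n)$. Lemma~\ref{lem:easy} then gives $\Nm(S(0,z))=O_{\eta,s}(n/\eps^2)$.

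Consider a round robin with
\[
r=\big\lfloor(100n)^{-1/(2s+1)}/(10\eps^2)\big\rfloor
\]
comparisons per pair, and condition on $\pi(v)$ for all $v\in V$. Exchanging the two remaining items has the same effect as negating $z$. Fix $v\in V$, and consider the $2r$ comparisons of these items with $\pi(v)$. Let $\mu_0$ be their law when $z_v=0$. Under the two rankings, their densities with respect to $\mu_0$ are
\[
g_\pm=\E_{z_v}\prod_{l=1}^{2r}(1\pm\eps z_v\psi_l).
\]
Here $\psi_l$ is the $l$th outcome, centered and divided by $Q_{kv}(1-Q_{kv})$, with a sign that depends on which of the two items takes part. Under $\mu_0$, the $\psi_l$ are independent, with mean $0$ and variance at most $5$.

Expand the product. Terms of even degree cancel in $g_+-g_-$, and terms of odd degree below $2s+1$ vanish. By orthogonality,
\[
\E_{\mu_0}(g_+-g_-)^2\le4\sum_{m\ge2s+1}\binom{2r}m(5\eps^2)^m\le4(10r\eps^2)^{2s+1}\le\frac{0.04}n .
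\]
The atom at $0$ gives $g_-\ge1/2$, so the $\chi^2$-divergence of this block is at most $0.08/n$. The total KL divergence is thus at most $0.08$, and the total variation distance is at most $0.2$. So any algorithm succeeds with probability at most $0.6$.

Consequently, for every round robin algorithm $A$, some $\eta$-approximate instance has $\Nm(S)=O_{\eta,s}(n/\eps^2)$ and $\Nm(S,A)>\binom n2r$. The ratio is $\Omega_{\eta,s}(n^{1-1/(2s+1)})$, which exceeds $n^{1-\alpha}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rr}]
Let $s=\lfloor\sqrt n/4\rfloor$, and take any $0<\eps\le1/6$. Set $\bP_{1v}=1-\bP_{v1}=1/2+\eps$ for $v>n-s$, and let all other entries be $1/2$. This matrix is SST, and $D_1\ge s\eps^2$. By Theorem~\ref{thm:ub}, $\Nm(S,\Ah)=O(n^{3/2}\log^2n/\eps^2)$.

Consider a round robin with $r\le1/(4\eps^2)$ comparisons per pair, and reveal the set $\{\pi(1),\pi(2)\}$. The labels of the last $s$ ranks form a uniform $s$-subset $T$ of the other $n-2$ labels. Let $T'$ be an independent copy of $T$. For either order of the two revealed items, the $\chi^2$-divergence of the outcomes from fair coins satisfies, by Fact~\ref{f:hoef},
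\[
1+\chi^2=\E(1+4\eps^2)^{r|T\cap T'|}\le\E e^{|T\cap T'|}\le\exp\Big(\frac{(e-1)s^2}{n-2}\Big)\le1.13 .
\]
So each of the two laws is within total variation distance $0.19$ of fair coins, and the success probability is at most $0.69$. Hence $\Nm(S,A)\ge\binom n2/(4\eps^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011. arXiv:1011.1263.

\bibitem{CGMS} X. Chen, S. Gopi, J. Mao and J. Schneider. Competitive analysis of the top-$K$ ranking problem. SODA, 2017. arXiv:1605.03933.

\bibitem{CLM} X. Chen, Y. Li and J. Mao. A nearly instance optimal algorithm for top-$k$ ranking under the multinomial logit model. SODA, 2018. arXiv:1707.08238.

\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures and Algorithms} 13, 1998.

\bibitem{DLT} N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM} 54, 2007.

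\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

\bibitem{Ing} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 1997.

\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Annals of Statistics} 11, 1983.

\bibitem{Kie} J. Kiefer. On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. \emph{Annals of Mathematical Statistics} 29, 1958.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 1999.

\bibitem{MPW} C. Mao, A. Pananjady and M. J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. \emph{Annals of Statistics} 48, 2020.

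\bibitem{PMMWC} A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217.

\bibitem{PCV} E. Pilliat, A. Carpentier and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. arXiv:2211.04092.

\bibitem{SVC} E. M. Saad, N. Verzelen and A. Carpentier. Active ranking of experts based on their performances in many tasks. ICML, 2023. arXiv:2306.02628.

\bibitem{SBGW} N. B. Shah, S. Balakrishnan, A. Guntuboyina and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. \emph{IEEE Transactions on Information Theory} 63, 2017.

\bibitem{SW} N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949.

\bibitem{Reg} The value of feedback in measuring model regressions. Preprint, arXiv:2612.49212.

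\end{thebibliography}

\appendix
\section{Probability and Information Theory Preliminaries}\label{app}

For distributions $\mu,\mu'$ on a finite set, the Bhattacharyya coefficient is $\BC(\mu,\mu')=\sum_y\sqrt{\mu(y)\mu'(y)}$. We write $\TV$ for total variation distance and $\KL$ for Kullback--Leibler divergence in nats.

\begin{fact}\label{f:div}
A test between two equally likely distributions succeeds with probability at most $(1+\TV)/2$. For product distributions, $\BC$ is multiplicative, $\KL$ is additive and $\TV$ is subadditive. Moreover,
\[
1-\BC\le\TV\le\sqrt{1-\BC^2}\le1-\tfrac12\BC^2,\qquad-2\ln\BC\le\KL\le\chi^2,
\]
and $\TV\le\sqrt{\KL/2}$ and $\TV\le\frac12\sqrt{\chi^2}$.
\end{fact}

\begin{fact}\label{f:ber}
Bernoulli distributions with means $p,q$ have $\BC=\cos\Delta$, where $\Delta=\theta(p)-\theta(q)$. We have $\cos\Delta\le e^{-\Delta^2/2}$, and $\cos\Delta\ge e^{-\Delta^2}$ if $|\Delta|\le1$. If $\hat p$ is the average of $w$ independent Bernoulli variables with mean $p$, then for $x\ge0$,
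\[
\Pr[\,|\theta(\hat p)-\theta(p)|>x\,]\le2e^{-wx^2}.
\]
\end{fact}

\begin{proof}
The identity is the addition formula for the cosine, and the two inequalities are elementary. Together with Fact~\ref{f:div}, they give $\KL(q\|p)\ge(\theta(q)-\theta(p))^2$. The tail bound follows by applying the Chernoff bound $e^{-w\KL(q\|p)}$ on each side of $p$.
\end{proof}

\begin{fact}[\cite{Hoe}]\label{f:hoef}
A sum of $g$ independent variables in $[-1,1]$ exceeds its mean by $s$ or more with probability at most $e^{-s^2/(2g)}$, and likewise for the lower tail. The same holds for the sum of a sample drawn without replacement. The expectation of a convex function of such a sum is at most its value under sampling with replacement.
\end{fact}

\begin{fact}[\cite{JP,DR}]\label{f:bern}
Let $Z$ be a sum of independent or negatively associated variables in $[0,1]$, with $\E Z\le\lambda$. For $s>0$, each of $\Pr[Z\ge\E Z+s]$ and $\Pr[Z\le\E Z-s]$ is at most $\exp(-s^2/(2\lambda+s))$. For a uniform permutation $\pi$ and fixed numbers $x_v$, the indicators $\one[\pi(v)\le x_v]$ are negatively associated.
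\end{fact}

\end{document}
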